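# Byzantine-Robust Aggregation with Optimal Lipschitz Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral filters aggregate $m$ vectors in $\mathbb R^d$, an $\epsilon$ fraction of them Byzantine, with an error that does not grow with $d$. We determine how stable an aggregator with this guarantee can be. For perturbations measured in mean square, we give a polynomial-time aggregator with optimal error, breakdown point $1/2$ and Lipschitz constant $1+O(\epsilon)$. For perturbations of a single client, we prove that every aggregator with optimal error is $\Omega(\sqrt{\min\{d,\epsilon m\}})$ times more sensitive than averaging, and ours matches this bound. The bounds are tight for every intermediate $\ell_p$ metric, and for a family of guarantees that interpolates between the trace and the spectral norm of the covariance.

## 1 Introduction

In federated learning (FL), a server repeatedly combines updates from $m$ clients. Averaging them is very stable: if one update moves by $h$, the result moves by $h/m$. Generalization bounds based on algorithmic stability rest on this property, as does the calibration of noise for differential privacy.

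Averaging cannot tolerate even one Byzantine client. The coordinate-wise trimmed mean (Yin et al., 2018) tolerates an $\epsilon$ fraction and is about as stable as averaging. However, its error can be of order $\sigma\sqrt{\epsilon d}$ when the honest covariance is at most $\sigma^2I$. Zhu et al. (2023) remove the factor $\sqrt d$ by bucketing the updates and reweighting the buckets until their covariance has small spectral norm. For use in a covering argument, they show that these estimators are Lipschitz up to an additive term as large as the statistical error. Such a bound says nothing about small perturbations.

The lack of a true Lipschitz bound is an obstacle elsewhere. Boudou et al. (2025) find that, under data poisoning, the stability of gradient descent with an optimal robust aggregator carries an additive term of order $\epsilon$, however much data the clients hold. Ghazi et al. (2025) base a private optimization method on the non-expansiveness of coordinate-wise robust statistics, and note that the geometric median is not a Euclidean substitute. The underlying quantity is classical, being a global form of the local-shift sensitivity of Hampel (1974). To our knowledge, the following question has remained open:

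> *Can an aggregator have the dimension-free error of a spectral filter and the Lipschitz constant of the average? If not, what is the best trade-off?*

**Our Contribution.** Measure input perturbations in the normalized $\ell_p$ norm over clients, so that averaging has Lipschitz constant $1$ for every $p$. Require squared error $O\big(\epsilon(\|\Sigma\|+\operatorname{Tr}\Sigma/K)\big)$, where $\Sigma$ is the honest covariance. The choice $K=1$ is the usual trace guarantee, and $K=\infty$ is the dimension-free one. For $\epsilon$ bounded away from $1/2$, we prove that the best possible Lipschitz constant is

$$\Theta\big(1+\epsilon^{1-1/p}\,r^{1/p-1/2}\big),\qquad r=\min\{K,d,\epsilon m\},\quad 1\le p\le2. \tag{1}$$

So the answer is yes for $p\ge2$ and no for every $p<2$. At $p=1$, which governs the influence of one client, the factor $\sqrt d$ removed from the error must reappear in the sensitivity. The lower bound allows unlimited computation and knowledge of $\sigma$. One polynomial-time aggregator attains (1) for all $p$ without knowing $\sigma$. We also show that no robust aggregator is exactly non-expansive when $d\geq2$, even for $p=\infty$.

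| Aggregator | Error | Lipschitz constant, $p=2$ | Lipschitz constant, $p=1$ |
|---|---|---|---|
| Average | $\infty$ | $1$ | $1$ |
| Trimmed mean | $O(\sqrt{\epsilon d})$ | $O(1)$ | $O(1)$ |
| Filtering, No-regret (Zhu et al., 2023) | $O(\sqrt\epsilon)$ | no bound | no bound |
| Theorem 3.2, $1\le K\le d$ | $O(\sqrt{\epsilon d/K})$ | $1+O(\epsilon)$ | $O(\sqrt K)$ |
| Lower bound (Theorem C.1) | if $O(\sqrt\epsilon)$ | $1+\Omega(\epsilon)$ | $\Omega(\sqrt d)$ |

*Table 1: Error and stability when $\sigma=1$, $\epsilon m\ge d$, and $\epsilon$ is bounded away from $1/2$.*

Our construction takes its architecture, bucketing followed by a spectral filter, from Zhu et al. (2023). We make the filter exactly Lipschitz and show that the number of buckets then controls the trade-off. As an application, we obtain a robust gradient descent whose instability vanishes as the clients' data grow.

## 2 Preliminaries

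**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The positive part of a number or symmetric matrix is $(\cdot)_+$. The symbol $\operatorname{avg}$ denotes a uniform average over indices, and $\mathbb E$ denotes expectation. For a finite array $h$ of scalars or vectors, $|h|_p=(\operatorname{avg}_i\|h_i\|^p)^{1/p}$ and $|h|_\infty=\max_i\|h_i\|$. The letters $c,C$ denote positive universal constants.

**Definition 2.1 (Lipschitz constant).** An aggregator is a map $A:(\mathbb R^d)^m\to\mathbb R^d$. We set
$$\operatorname{Lip}_p(A)=\sup_{x\ne x'}\frac{\|A(x)-A(x')\|}{|x-x'|_p}.$$

This quantity is nonincreasing in $p$. The bound $\operatorname{Lip}_1(A)\le\Lambda$ says exactly that moving one input by $h$ moves the output by at most $\Lambda\|h\|/m$.

**Threat Model.** Fix $\epsilon<1/2$ with $\epsilon m$ a positive integer. The honest clients form an unknown set $G\subseteq[m]$ with $|G|\ge(1-\epsilon)m$. Their vectors have empirical mean $\mu_G$ and empirical covariance $\Sigma_G$. The other vectors are arbitrary.

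**Defense objective.** For $\kappa\ge1$ and $K\in[1,\infty]$, we call $A$ *$(\epsilon,\kappa,K)$-robust* if, for every input $x$ and every such $G$,
$$\|A(x)-\mu_G\|^2\le\kappa^2\epsilon\big(\|\Sigma_G\|+\operatorname{Tr}\Sigma_G/K\big).$$
We seek the smallest $\operatorname{Lip}_p$ among such aggregators when $\kappa$ is a sufficiently large constant.

## 3 Lipschitz Byzantine-Robust Aggregation Protocols

We describe the protocol, state the guarantee of its filter, and then show that bucketing gives the optimal trade-off.

### 3.1 Description of the Protocol

The protocol uses two subroutines, defined in Appendix B. $\mathsf{Filter}_\xi$ is a spectral filter for inputs with an honest fraction $1/2+\xi$. It weights pairs of inputs by solving a strongly convex program. $\mathsf{Center}$ is a simpler rule that locates a ball containing most of its inputs.

> **Algorithm 1: Lipschitz Aggregation with Bucketing**
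>
> *Parameters:* $\xi=(1-2\epsilon)/8$, bucket size $s=\max\{1,\lfloor1/(8\epsilon)\rfloor\}$, number of buckets $k=\lceil4\min\{K,d\}/\xi^2\rceil$, and number of groups $N=\lceil Cm(m+d)\log(m/\delta)\rceil$.
>
> *Setup, done once:* Form $N$ groups of $k$ buckets. Fill each bucket with $s$ independent uniform indices from $[m]$.
>
> *On input $x_1,\dots,x_m$:*
> 1. Let $y_{ab}$ be the mean of the inputs indexed by bucket $b$ of group $a$.
> 2. Compute $v_a=\mathsf{Filter}_\xi(y_{a1},\dots,y_{ak})$ for each $a\in[N]$.
> 3. Return $A(x)=\mathsf{Center}(v_1,\dots,v_N)$.

### 3.2 Theoretical Analysis of the Filter

**Theorem 3.1.** *Let $\xi\in(0,1/2)$. On any number $k$ of inputs in any dimension, $\mathsf{Filter}_\xi$ commutes with translations and satisfies $\operatorname{Lip}_2(\mathsf{Filter}_\xi)\le73\xi^{-7/2}$. Moreover, suppose that $|G|\ge(1/2+\xi)k$ and, for some $\mu\in\mathbb R^d$,*
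$$\frac1k\sum_{i\in G}(y_i-\mu)(y_i-\mu)^\top\preceq\rho^2I.$$
*Then $\|\mathsf{Filter}_\xi(y)-\mu\|\le6\rho/\xi^2$.*

The proof is in Appendix D. The Lipschitz bound holds on all inputs, with no assumption on their covariance.

### 3.3 Optimal Protocol via Bucketing

On $k$ inputs we have $|h|_2\le\sqrt k\,|h|_1$, so fewer buckets make the filter less sensitive to any one client. On the other hand, the empirical covariance of $k$ random buckets contains a term proportional to $\operatorname{Tr}\Sigma_G/k$. These two effects produce the trade-off.

**Theorem 3.2.** *Let $C_\epsilon=C(1-2\epsilon)^{-5}$ and $r=\min\{K,d,\epsilon m\}$. With probability at least $1-\delta$ over the setup, the map $A$ of Algorithm 1 is $(\epsilon,C_\epsilon,K)$-robust, and $D(x)=A(x)-\operatorname{avg}_ix_i$ satisfies*
$$\operatorname{Lip}_p(D)\le C_\epsilon\,\epsilon^{1-1/p}r^{1/p-1/2}\qquad\text{for all }p\in[1,2].$$
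*On the same event, $\operatorname{Lip}_p(A)\le1+\operatorname{Lip}_p(D)$ and $\operatorname{Lip}_2(A)\le\sqrt{1+C_\epsilon^2\epsilon}$.*

The proof is in Appendix E. A successful setup works for all inputs at once, so the adversary may see it. The map can be evaluated to any prescribed accuracy in polynomial time.

Appendix C shows that every $(\epsilon,\kappa,K)$-robust aggregator has
$$\operatorname{Lip}_p\ge c\kappa^{-2}\big(1+\epsilon^{1-1/p}r^{1/p-1/2}\big),$$
which completes the proof of (1).

For fixed $\epsilon$, the two theorems also give the whole trade-off at $p=1$ under a spectral bound alone. Suppose the error must be at most $\Delta$ whenever $\|\Sigma_G\|\le1$, where $\Delta$ exceeds a constant depending on $\epsilon$. Then the optimal value of $\operatorname{Lip}_1$ is
$$\Theta_\epsilon\big(1+\sqrt{\min\{d,m\}}/\Delta\big).$$
For the upper bound, use $\operatorname{Tr}\Sigma_G\le\min\{d,m\}$ and take $K\asymp_\epsilon1+\min\{d,m\}/\Delta^2$.

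## 4 Application to Federated Gradient Descent

Suppose each client holds $n$ records and has empirical risk $F_i$. Each record's loss $\ell(\cdot;z)$ is $\lambda$-strongly convex and $L$-smooth. On a closed convex set $\mathcal W$, assume $\|\nabla\ell(w;z)-\nabla\ell(w;z')\|\le B$ for all records $z,z'$.

We consider data poisoning, in which corrupted clients hold arbitrary records but follow the protocol. From a fixed $w^0\in\mathcal W$, the server runs
$$w^{t+1}=\Pi_{\mathcal W}\Big(w^t-\tfrac1LA\big(\nabla F_1(w^t),\dots,\nabla F_m(w^t)\big)\Big).$$

**Corollary 4.1.** *Let $A$ be as in Theorem 3.2 with $K=\infty$.*

*(a) Suppose the honest clients' gradients have empirical covariance at most $\sigma^2I$ throughout $\mathcal W$, and let $w_G$ minimize their average risk over $\mathcal W$. Then*
$$\|w^t-w_G\|\le(1-\lambda/L)^t\|w^0-w_G\|+C_\epsilon\sigma\sqrt\epsilon/\lambda.$$

*(b) Suppose $C_\epsilon\sqrt\epsilon\le\lambda/(2L)$. Then, on every dataset, replacing one record moves each iterate by at most $2(1+C_\epsilon\sqrt r)B/(\lambda mn)$.*

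*Proof.* A gradient step of length $1/L$ on an average of the $F_i$ is a $(1-\lambda/L)$-contraction. Each update differs from the honest step by at most $C_\epsilon\sigma\sqrt\epsilon/L$, which gives (a).

For (b), the term contributed by $D$ is $C_\epsilon\sqrt\epsilon$-Lipschitz in $w^t$. The full update is therefore a $(1-\lambda/(2L))$-contraction. Replacing a record changes the update by at most $\operatorname{Lip}_1(A)B/(Lmn)$. Summing the geometric series finishes the proof. ∎

In this well-conditioned regime, dimension-free robustness therefore requires no additive term in the stability bound.

## 5 Conclusion

We have determined the optimal Lipschitz constant of Byzantine-robust aggregation, up to constant factors when $\epsilon$ is bounded away from $1/2$. Dimension-free error is compatible with dimension-free stability exactly when $p\ge2$.

Two questions remain. We have not determined the sharp dependence on $1-2\epsilon$, or on $\kappa$ outside the case of $p=1$ and fixed $\epsilon$. Our running time is also a large polynomial, and a near-linear-time aggregator with the same guarantees would be useful.

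# Supplementary Material

## A Related Work

**Robust aggregation.** Spectral filtering under bounded covariance goes back to Diakonikolas et al. (2017), and its combination with bucketing to Diakonikolas et al. (2020). Allouah et al. (2023) use the deterministic spectral guarantee that corresponds to our $K=\infty$. Chen et al. (2024) obtain the optimal error as $\epsilon\to1/2$, which we do not match. None of these works bounds a Lipschitz constant.

**Sources of our techniques.** Kothari et al. (2022) stabilize a robust estimator with a strongly convex objective. Weighting a point by the fraction of points compatible with it is the idea of FriendlyCore (Tsfadia et al., 2022). Resampling is a known route to stability (Soloff et al., 2024). Lemma E.1 is a trace-sensitive form of a subset-selection result of Charikar et al. (2017), proved by the barrier method of Batson et al. (2009). Diakonikolas et al. (2020) have a closely related statement. The correlation identities in our lower bound resemble fingerprinting lemmas (Dwork et al., 2015).

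### A.1 Comparison with Existing Stability Guarantees

**Comparison with approximate Lipschitz bounds.** Zhu et al. (2023), Nietert et al. (2024), and Pittas and Pensia (2025) control local perturbations up to an additive statistical error. In the last of these, the dependence on the average displacement is dimension-free. Theorem C.1 shows that the additive term cannot be dropped from such a bound.

For $p=2$ and known $\sigma$, Kirszbraun's extension theorem can turn an approximate bound into an exact one, but it gives no efficient algorithm. Extension from subsets of $\ell_1$ into $\ell_2$ fails in general (Johnson and Lindenstrauss, 1984), which parallels our result at $p=1$.

**Comparison with replacement sensitivity.** Kothari et al. (2022) and Iverson et al. (2026) bound the change of an estimator by the number of replaced points, on well-behaved data. Our bounds scale with the distance the points move and hold on every input. This is needed in Corollary 4.1, where one record moves its client's update by only $B/n$.

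## B Robust Estimation Subroutines

Fix $\xi\in(0,1/2)$ and inputs $y_1,\dots,y_k$, and put $z_{ij}=y_i-y_j$. Let $\mathcal P$ be the set of $\pi\in[0,1]^{k\times k}$ for which some $a\in[0,1]^k$ satisfies
$$\pi_{ij}\le a_i,\qquad\operatorname{avg}_j\pi_{ij}\ge(\tfrac12+\xi)a_i,\qquad\operatorname{avg}a\ge\tfrac12+\xi.$$
This polytope does not depend on $y$. It contains the indicator of $G\times G$ whenever $|G|\ge(1/2+\xi)k$.

### B.1 Algorithm Descriptions

Both subroutines compute a scale $t\ge0$ and pair weights $w\in[0,1]^{k\times k}$. If $t=0$, both use $w_{ij}=\mathbf 1\{y_i=y_j\}$. Both return
$$\hat\mu=\frac{\operatorname{avg}_iu_iy_i}{\operatorname{avg}_iu_i},\qquad u_i=\min\Big\{1,\ \frac2\xi\Big(\operatorname{avg}_jw_{ij}-\frac{1+\xi}2\Big)_+\Big\}.$$

> **Algorithm 2: $\mathsf{Filter}_\xi$**
> 1. Set $t=\xi^{-1}\min_{\pi\in\mathcal P}\|\operatorname{avg}_{ij}\pi_{ij}z_{ij}z_{ij}^\top\|^{1/2}$.
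> 2. If $t>0$, set $w=W(z/t)$, where
> $$W(\zeta)=\operatorname*{argmin}_{w\in[0,1]^{k\times k}}\ \operatorname{avg}(1-w_{ij})^2+\big\|(\operatorname{avg}w_{ij}\zeta_{ij}\zeta_{ij}^\top-I)_+\big\|_F^2.$$

> **Algorithm 3: $\mathsf{Center}$** (with $\xi=1/4$)
> 1. Set $t=64\min_{\pi\in\mathcal P}\operatorname{avg}_{ij}\pi_{ij}\|z_{ij}\|$.
> 2. If $t>0$, set $w_{ij}=(1-\|z_{ij}\|/t)_+$.

The weights depend only on differences, so both maps commute with translations.

### B.2 Guarantees

Call $w$ *admissible* if $\operatorname{avg}\pi(1-w)\le\xi^2/4$ for some $\pi\in\mathcal P$. Write $S=\{i:u_i>0\}$.

**Lemma B.1.** *Let $w,w'$ be admissible weights, used with inputs $y,y'$.*

*(a) $|S|/k\ge\operatorname{avg}u\ge(1+\xi)/2$.*

*(b) For $i,l\in S$, $\operatorname{avg}_j\min\{w_{ij},w_{lj}\}\ge\xi$.*

*(c) The outputs satisfy*
$$\xi\|\hat\mu-\hat\mu'\|\le|y-y'|_1+\|\operatorname{avg}(u-u')_+(y-\hat\mu)\|+\|\operatorname{avg}(u'-u)_+(y'-\hat\mu')\|.$$

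*(d) For $p\ge1$, $|u-u'|_p\le(2/\xi)|w-w'|_p$.*

*Proof.* Let $\pi,a$ witness admissibility. The constraints of $\mathcal P$ give
$$a_i(1-u_i)\le\tfrac2\xi\,a_i\big(\tfrac12+\xi-\operatorname{avg}_jw_{ij}\big)_+\le\tfrac2\xi\operatorname{avg}_j\pi_{ij}(1-w_{ij}).$$
Hence $\operatorname{avg}u\ge\operatorname{avg}au\ge\frac12+\xi-\frac\xi2$, which proves (a). Part (b) follows from $\min\{\alpha,\beta\}\ge\alpha+\beta-1$ on $[0,1]^2$.

For (c), let $\underline u=\min\{u,u'\}$, so that $\operatorname{avg}\underline u\ge\xi$ by (a). Subtract the identities $\operatorname{avg}u(y-\hat\mu)=0$ and $\operatorname{avg}u'(y'-\hat\mu')=0$ to get
$$(\operatorname{avg}\underline u)(\hat\mu-\hat\mu')=\operatorname{avg}\underline u(y-y')+\operatorname{avg}(u-u')_+(y-\hat\mu)-\operatorname{avg}(u'-u)_+(y'-\hat\mu').$$
Part (d) follows from the definition of $u$ and Jensen's inequality. ∎

**Lemma B.2.** *We have $\operatorname{Lip}_1(\mathsf{Center})\le C$. If three quarters of the inputs lie within distance $\rho$ of $\mu$, then $\|\mathsf{Center}(y)-\mu\|\le257\rho$.*

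*Proof.* The minimizing $\pi$ has $\operatorname{avg}\pi(1-w)\le1/64$, so $w$ is admissible. This includes $t=0$, where $\pi$ is supported on equal pairs. By Lemma B.1(b), any two points of $S$ lie within $t$ of a common point. Every point of $S$ is therefore within $2t$ of $\hat\mu$.

Under the hypothesis of the lemma, $t\le128\rho$ and $S$ contains a point within $\rho$ of $\mu$. This gives the error bound.

Now let $\eta=|y-y'|_1$ and assume $t\ge t'$. Then $|z-z'|_1\le2\eta$ and $t-t'\le128\eta$. If $t'>0$, then
$$t|w-w'|_1\le|z-z'|_1+(t-t')\le130\eta.$$
If $t'=0$, the same bound follows from $t\le128\eta$. Parts (c) and (d) of Lemma B.1 give $\frac14\|\hat\mu-\hat\mu'\|\le\eta+16t|w-w'|_1\le C\eta$. ∎

## C Lower Bound

The next theorem asks for accuracy at only one known scale.

**Theorem C.1 (Lower Bound).** *Let $\Delta\ge\sqrt\epsilon$. Suppose that $\|A(x)-\mu_G\|\le\Delta$ whenever $|G|\ge(1-\epsilon)m$ and $\|\Sigma_G\|\le1$. Then:*

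*(a) For $1\le p<\infty$, $\operatorname{Lip}_p(A)\ge(1-\epsilon)^{-1/p}$.*

*(b) For $1\le p\le2$,*
$$\operatorname{Lip}_p(A)\ge\frac{c\,\epsilon}{\Delta\min\{1,\Delta\}}\ \epsilon^{1-1/p}\min\{d,\epsilon m\}^{1/p-1/2}.$$

*(c) If $d\ge2$, then $\operatorname{Lip}_\infty(A)>1$.*

Given an $(\epsilon,\kappa,K)$-robust aggregator, restrict its inputs to a subspace of dimension $\min\{d,\lfloor K\rfloor\}$ and project its output onto that subspace. The hypothesis then holds with $\Delta=\kappa\sqrt{2\epsilon}$, which gives the bound quoted in Section 3.3. Taking expectations extends the theorem to randomized aggregators with bounds on expected error and expected displacement.

*Proof of (a).* Start with all clients at $0$ and move $(1-\epsilon)m$ of them to $v$. The output moves by at least $\|v\|-2\Delta$. Let $\|v\|\to\infty$. ∎

*Proof of (b).* We measure a client's effective weight by the correlation between the output and that client's noise. Accuracy forces corrupted clients to have small weight. A small Lipschitz constant prevents a client's weight from changing much when it becomes corrupted.

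Let $k=\min\{d,\lfloor\epsilon m/3\rfloor\}$. Since $\Delta\min\{1,\Delta\}\ge\epsilon$, part (a) covers bounded $k$. We may therefore assume that $k$ exceeds a large universal constant. All inputs will lie in $\mathbb R^k\subseteq\mathbb R^d$.

**The instance.** Put
$$T_0=\lceil2/\epsilon\rceil,\qquad T=\min\{T_0,\lceil(128\Delta)^2T_0\rceil\},\qquad q=T/T_0.$$
Then $T_0\le3/\epsilon$, $T\ge2$ and $\sqrt q\le C\min\{1,\Delta\}$. Also, either $q=1$ or $\sqrt q\ge128\Delta$.

Partition the clients into $kT_0\le m$ nearly equal blocks, indexed by $(j,l)\in[k]\times[T_0]$. Each block holds a fraction between $1/(2kT_0)$ and $2/(kT_0)$ of the clients. Call a block *active* if $l\le T$. Sums over $(j,l)$ below range over active blocks.

For each $j$, independently choose $l_j$ uniformly from $[T]$ and corrupt block $(j,l_j)$. This corrupts at most a fraction $2/T_0\le\epsilon$. Let $G$ be the remaining clients, and put $b_{jl}=\mathbf 1\{l=l_j\}$.

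Let $g_{jl},\theta,\phi$ be independent $N(0,I_k/k)$ vectors. Inactive clients send $0$. Every client in active block $(j,l)$ sends
$$x_{jl}=\tau g_{jl}+a_0\theta+a_1b_{jl}\phi,\qquad\tau=\frac1{12}\sqrt{\frac kq},\quad a_0=\frac{16\Delta}q,\quad a_1=32T_0\Delta.$$

**Accuracy on the instance.** Each honest block is at most a fraction $4/(kT_0)$ of $G$. The active fraction $\varrho$ of $G$ lies in $[q/4,4q]$. Given $b$, the mean $\mu_G$ is a centered spherical Gaussian in $\mathbb R^k$ with
$$\mathbb E[\|\mu_G\|^2\mid b]\le(4qa_0)^2+\tau^2kT\Big(\frac4{kT_0}\Big)^2=(64\Delta)^2+\frac1{9T_0}\le(65\Delta)^2.$$

Let $\Gamma$ be the $kT\times k$ matrix with rows $g_{jl}$. By the standard Gaussian norm bounds, outside an event of probability $3e^{-k/2}$,
$$\|\Gamma\|\le\sqrt T+2\le3\sqrt T,\qquad\|\theta\|\le2,\qquad\|\mu_G\|\le130\Delta.$$
When these bounds hold,
$$\|\Sigma_G\|^{1/2}\le\frac{2\tau\|\Gamma\|}{\sqrt{kT_0}}+2\sqrt q\,a_0\|\theta\|\,\mathbf 1\{q<1\}\le\frac12+\frac12.$$
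The indicator appears because, for $q=1$, all clients share the shift $a_0\theta$.

Let $\tilde A$ be $A$ followed by projection onto the ball of radius $130\Delta$ in $\mathbb R^k$. Its Lipschitz constant is at most $\Lambda:=\operatorname{Lip}_p(A)$, and its error is at most $\Delta$ outside the exceptional event. By Cauchy–Schwarz, that event contributes at most $C\Delta^2e^{-k/4}$ to the mean squared error. Hence
$$\mathbb E\|\tilde A(x)-\mu_G\|^2\le4\Delta^2. \tag{2}$$

**Effective weights.** Define $\omega_{jl}(b)=\tau^{-1}\mathbb E[\langle\tilde A(x),g_{jl}\rangle\mid b]$. Given $b$, the centered vectors
$$\theta-\frac{a_0}\tau\sum g_{jl}\qquad\text{and}\qquad\phi-\frac{a_1}\tau\sum b_{jl}g_{jl}$$
are jointly Gaussian with $x$ and uncorrelated with every $x_{jl}$. They are thus independent of $x$ given $b$, so
$$\mathbb E\langle\tilde A,\theta\rangle=a_0\,\mathbb E\sum\omega_{jl},\qquad\mathbb E\langle\tilde A,\phi\rangle=a_1\,\mathbb E\sum b_{jl}\omega_{jl}.$$
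We also have $\mathbb E\langle\mu_G,\theta\rangle=a_0\mathbb E\varrho\ge4\Delta$ and $\mathbb E\langle\mu_G,\phi\rangle=0$. By (2), replacing $\mu_G$ with $\tilde A$ changes each of these by at most $2\Delta$. Therefore
$$\mathbb E\sum\omega_{jl}\ge\frac q8,\qquad\mathbb E\sum b_{jl}\omega_{jl}\le\frac1{16T_0}. \tag{3}$$

**Using the Lipschitz bound.** Change $l_j$ while keeping all other variables fixed. Two blocks move by $a_1\|\phi\|$, so $x$ moves by at most $a_1\|\phi\|(4/(kT_0))^{1/p}$ in $|\cdot|_p$. Since $\mathbb E\|\phi\|\|g_{jl}\|\le1$, the weight $\omega_{jl}$ changes by at most
$$\eta=\frac{\Lambda a_1}\tau\Big(\frac4{kT_0}\Big)^{1/p}.$$
It follows that
$$\mathbb E[b_{jl}\omega_{jl}]=\frac1T\,\mathbb E[\omega_{jl}\mid l_j=l]\ge\frac{\mathbb E\omega_{jl}-\eta}T.$$
Summing over the $kT$ active blocks and using (3) gives $\frac1{16T_0}\ge\frac1{8T_0}-k\eta$. Thus
$$\Lambda\ge\frac{\tau\,(kT_0/4)^{1/p}}{16kT_0a_1}\ge c\,\frac{T_0^{1/p-2}\,k^{1/p-1/2}}{\Delta\sqrt q}.$$
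Substituting the bounds on $T_0$ and $q$ proves (b). ∎

*Proof of (c).* Suppose $\operatorname{Lip}_\infty(A)\le1$. By restriction and projection, we may take $d=2$.

For fixed $x$, the vector $A(x_1+v,\dots,x_m+v)-v$ has norm at most $\Delta+|x|_\infty$. Average it over $v$ in the disc of radius $R$. By Arzelà–Ascoli, these averages converge locally uniformly along a sequence $R\to\infty$. The limit $B$ is $1$-Lipschitz and has the same accuracy guarantee. It commutes with translations, because a fixed shift changes a vanishing fraction of the disc.

At almost every $x$, the Jacobians $J_i=\partial B/\partial x_i$ exist and satisfy $\sum_iJ_i=I$. For every unit vector $v$, the Lipschitz bound gives
$$\sum_i\|J_i^\top v\|\le1=\Big\|\sum_iJ_i^\top v\Big\|.$$
Equality in the triangle inequality forces each $J_i^\top v$ to be a multiple of $v$. Hence $J_i=\lambda_i(x)I$.

The off-diagonal derivatives vanish, so each coordinate of $B$ depends only on the corresponding coordinates of the inputs. Then $\lambda_i$ agrees almost everywhere with a function of the first coordinates, and also with a function of the second coordinates. By Fubini's theorem it is constant.

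Thus $B$ is affine with $\sum_i\lambda_i=1$. A single client with $\lambda_i\ne0$ can move its output arbitrarily far, which is a contradiction. ∎

## D Proof of Theorem 3.1

The function $X\mapsto\|X_+\|_F^2$ is convex with gradient $2X_+$, so the minimizer $W(\zeta)$ is unique. For $w=W(\zeta)$, write
$$\Sigma=\operatorname{avg}w\zeta\zeta^\top,\qquad M=(\Sigma-I)_+,\qquad g_{ij}=\zeta_{ij}^\top M\zeta_{ij}.$$
The optimality conditions are $w=(1-g)_+$. They imply
$$\operatorname{Tr}M+\|M\|_F^2=\langle M,\Sigma\rangle=\operatorname{avg}w(1-w)\le\tfrac14. \tag{4}$$
In particular, $0\preceq M\preceq I$ and $\Sigma\preceq\frac32I$ for every $\zeta$.

Primes denote the same objects for a second array $\zeta'$. Since $X\mapsto X_+$ is a projection onto a convex set,
$$\langle M-M',\Sigma-\Sigma'\rangle\ge\|M-M'\|_F^2. \tag{5}$$

**Lemma D.1.** *For all arrays $\zeta,\zeta'$ and all $\gamma\ge1$,*
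$$|W(\zeta)-W(\zeta')|_2\le4|\zeta-\zeta'|_2,\qquad|W(\zeta)-W(\gamma\zeta)|_2\le2(1-1/\gamma).$$

*Proof.* Let $h=\zeta'-\zeta$, and put $\eta=|h|_2$, $\alpha=|w-w'|_2$ and $\beta=\|M-M'\|_F$. The optimality conditions give $(w-w')^2\le(w-w')(g'-g)$. Average this inequality, add (5), and expand:
$$\alpha^2+\beta^2\le\operatorname{avg}\ h^\top(wM'-w'M)(\zeta+\zeta'). \tag{6}$$

Where $w\ge w'$, the summand equals
$$2w\,h^\top(M'-M)\zeta+2(w-w')h^\top M\zeta+h^\top(wM'-w'M)h.$$
Where $w<w'$, it equals
$$2w'h^\top(M'-M)\zeta'-2(w'-w)h^\top M'\zeta'-h^\top(wM'-w'M)h.$$

We bound the three terms in turn.

- By Cauchy–Schwarz and $\Sigma+\Sigma'\preceq3I$, the first terms contribute at most $2\sqrt3\,\beta\eta$.
- If $w>0$, then $\|M\zeta\|^2\le g<1$, and likewise with primes. So the second terms contribute at most $2\alpha\eta$.
- The third terms contribute at most $\eta^2$.

Thus (6) gives $(\alpha-\eta)^2+(\beta-\sqrt3\eta)^2\le5\eta^2$, and so $\alpha\le4\eta$.

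For the second claim, take $\zeta'=\gamma\zeta$ and put $\vartheta=1-\gamma^{-2}$, so that $\gamma^2\ge1+\vartheta$. We have $wg=w(1-w)$ and $g\ge1-w$, and likewise with primes. By (5),
$$\begin{aligned}0&\le\operatorname{avg}\big[wg+w'g'-\gamma^{-2}wg'-\gamma^2w'g\big]\\&\le\operatorname{avg}\big[w(1-w)+w'(1-w')-(1-\vartheta)w(1-w')-(1+\vartheta)w'(1-w)\big]\\&=-\alpha^2+\vartheta\operatorname{avg}(w-w').\end{aligned}$$
Hence $\alpha\le\vartheta\le2(1-1/\gamma)$. ∎

**Admissibility.** Let $\pi$ attain the minimum defining $t$. If $t>0$, then (4) gives
$$\operatorname{avg}\pi(1-w)\le\operatorname{avg}\pi g\le\xi^2\operatorname{Tr}M\le\xi^2/4.$$
If $t=0$, then $\pi$ is supported on equal pairs and the left side is zero.

**A spectral bound on the support.** Fix a unit vector $v$ and put $q_i=\operatorname{avg}_jw_{ij}\langle v,z_{ij}\rangle^2$. Then $\operatorname{avg}q\le\frac32t^2$. For $i,l\in S$, Lemma B.1(b) gives
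$$\xi\langle v,y_i-y_l\rangle^2\le2q_i+2q_l.$$
Average over $l$ with weights proportional to $u_l$. By Jensen's inequality and $\operatorname{avg}u\ge1/2$, we get $\langle v,y_i-\hat\mu\rangle^2\le\frac2\xi(q_i+3t^2)$. Therefore
$$\frac1k\sum_{i\in S}\langle v,y_i-\hat\mu\rangle^2\le\frac{9t^2}\xi. \tag{7}$$

**Accuracy.** Taking $\pi$ to be the indicator of $G\times G$ shows that $t\le\sqrt2\rho/\xi$. By Lemma B.1(a), $|S\cap G|\ge\xi k$. The triangle inequality in $\ell_2(S\cap G)$ and (7) give
$$\sqrt\xi\,|\langle v,\hat\mu-\mu\rangle|\le3t/\sqrt\xi+\rho.$$
Hence $\|\hat\mu-\mu\|\le6\rho/\xi^2$.

**Lipschitz bound.** Let $\eta=|y-y'|_2$, so that $|z-z'|_2\le\sqrt2\eta$, and assume $t\ge t'$. For each $\pi$, the map $z\mapsto\|\operatorname{avg}\pi zz^\top\|^{1/2}$ is a seminorm bounded by $|z|_2$. Thus $t-t'\le\sqrt2\eta/\xi$.

If $t'>0$, apply Lemma D.1 first from $z/t$ to $z'/t$, and then from $z'/t$ to $z'/t'$. This gives
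$$t|w-w'|_2\le4\sqrt2\eta+2(t-t')\le6\eta/\xi.$$
If $t'=0$, the same bound follows from $t\le\sqrt2\eta/\xi$.

Finally, $(u-u')_+$ is supported on $S$ and $(u'-u)_+$ on $S'$. Parts (c) and (d) of Lemma B.1, Cauchy–Schwarz and (7) give
$$\xi\|\hat\mu-\hat\mu'\|\le\eta+\frac{6t}{\sqrt\xi}\cdot\frac2\xi\,|w-w'|_2\le73\,\xi^{-5/2}\eta.\qquad∎$$

**Computation.** The two scales are obtained from a semidefinite program and a linear program, and $W$ minimizes a strongly convex function over a box. Overestimating $t$ by $\eta$ preserves admissibility and, by the argument above, changes the output by $O_\xi(\eta)$. Standard convex optimization therefore evaluates both subroutines to accuracy $\eta$ in time polynomial in the input length and $\log(1/\eta)$.

## E Proof of Theorem 3.2

We first show that most buckets of a random group have small empirical covariance.

**Lemma E.1.** *Let $Y_1,\dots,Y_k$ be i.i.d. with $\mathbb EYY^\top=\Sigma$, and let $\beta\in(0,1)$. There is a random set $T\subseteq[k]$ with $\mathbb E|T|\ge(1-\beta)k$ such that, almost surely,*
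$$\frac1k\sum_{i\in T}Y_iY_i^\top\preceq\frac4\beta\Big(\|\Sigma\|+\frac{\operatorname{Tr}\Sigma}k\Big)I.$$

*Proof.* Assume $\Sigma\ne0$. Put $\gamma=4\|\Sigma\|/\beta$ and start with $B=(4\operatorname{Tr}\Sigma/\beta)I$. At step $i$, let $R=(B+\gamma I)^{-1}$, and include $i$ in $T$ if
$$Y_i^\top RY_i\le\tfrac12\qquad\text{and}\qquad Y_i^\top R\Sigma RY_i\le\tfrac\gamma2\operatorname{Tr}(\Sigma R^2).$$
Then replace $B$ by $B+\gamma I-\mathbf 1\{i\in T\}Y_iY_i^\top$. The first test keeps $B$ positive definite.

Adding $\gamma I$ lowers $\operatorname{Tr}(\Sigma B^{-1})$ by at least $\gamma\operatorname{Tr}(\Sigma R^2)$. By the Sherman–Morrison formula, subtracting an accepted $Y_iY_i^\top$ raises it by at most that amount. So this potential never exceeds its initial value $\beta/4$.

Given the past, the two tested quantities have means at most $\beta/4$ and $\|\Sigma\|\operatorname{Tr}(\Sigma R^2)$. By Markov's inequality, each test fails with probability at most $\beta/2$. Positivity of the final $B$ gives the matrix bound. ∎

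**Robustness for a fixed input.** Put $K'=\min\{K,d\}$. The choice of $s$ ensures that
$$s\le m,\qquad1/s\le16\epsilon,\qquad s\epsilon\le\tfrac12-3\xi.$$
Let $\mathcal X$ be the set of inputs with mean zero whose covariance $\Sigma$ satisfies $\|\Sigma\|+\operatorname{Tr}\Sigma/K'\le1$.

Fix $x\in\mathcal X$ and $G$ with $|G|\ge(1-\epsilon)m$. Call a bucket *clean* if all its indices lie in $G$. Call group $a$ *$\rho$-good* if it has a set $T$ of at least $(1/2+\xi)k$ clean buckets with $\frac1k\sum_{b\in T}y_{ab}y_{ab}^\top\preceq\rho^2I$.

By Chebyshev's inequality, the fraction of unclean buckets in a group exceeds $1/2-2\xi$ with probability at most $1/(4k\xi^2)\le1/16$. The bucket means have second moment $\Sigma/s$. Apply Lemma E.1 to them with $\beta=\xi/16$. By Markov's inequality, it discards more than $\xi k$ buckets with probability at most $1/16$.

Since $k\ge K'$, each group is $8/\sqrt{\xi s}$-good with probability at least $7/8$. By Hoeffding's inequality, at least $3N/4$ groups are good except with probability $e^{-N/32}$.

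**Robustness for all inputs.** Every $x\in\mathcal X$ has $|x|_\infty\le\sqrt m$. Hence $\mathcal X$ contains an $m^{-1/2}$-net in $|\cdot|_\infty$ of size at most $(3m)^{md}$. Take a union bound over this net and the at most $2^m$ sets $G$. Passing from a net point to a nearby input increases $\rho$ by at most $m^{-1/2}\le s^{-1/2}$.

Thus, with probability at least $1-\delta/2$, every $x\in\mathcal X$ and every $G$ have at least $3N/4$ groups that are $9/\sqrt{\xi s}$-good.

Now take an arbitrary input $x$, an honest set $G$, and any $\sigma>(\|\Sigma_G\|+\operatorname{Tr}\Sigma_G/K')^{1/2}$. The array
$$\tilde x_i=\mathbf 1\{i\in G\}(x_i-\mu_G)/\sigma$$
belongs to $\mathcal X$, and on clean buckets $y_{ab}-\mu_G=\sigma\tilde y_{ab}$. Theorem 3.1 and Lemma B.2 give
$$\|A(x)-\mu_G\|\le C\xi^{-5/2}\sigma\sqrt\epsilon.$$
Let $\sigma$ decrease to its lower limit and use $\operatorname{Tr}\Sigma_G/K'\le\|\Sigma_G\|+\operatorname{Tr}\Sigma_G/K$. This proves robustness.

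**Regularity of the buckets.** We use the matrix Chernoff bound (Tropp, 2012). For $J$ i.i.d. matrices of size $m\times m$ with $0\preceq X\preceq I$ and $\mathbb EX\preceq\mu I$, it says that their average has norm above $2\mu$ with probability at most $me^{-J\mu/3}$.

Let $\nu_{ab}\in\mathbb R^m$ be the empirical distribution of the indices in a bucket. Apply the bound to $\operatorname{diag}(\nu_{ab})$ with $\mu=1/m$, and to $(\nu_{ab}-\mathbf 1/m)(\nu_{ab}-\mathbf 1/m)^\top$ with $\mu=1/(sm)$. With probability at least $1-\delta/2$, the bucket means $h_{ab}$ of every mean-zero array $h$ satisfy
$$\operatorname{avg}_{ab}\|h_{ab}\|\le2|h|_1,\qquad\operatorname{avg}_{ab}\|h_{ab}\|^2\le\frac2s|h|_2^2. \tag{8}$$

**The cases $p=1$ and $p=2$.** Since $A$ commutes with translations, $D(x)$ is $A$ applied to the centered input. Let $e=x-x'$ and $h=e-\operatorname{avg}e$. Lemma B.2 and Theorem 3.1 give
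$$\|D(x)-D(x')\|\le C\xi^{-7/2}\operatorname{avg}_a\big(\operatorname{avg}_b\|h_{ab}\|^2\big)^{1/2}.$$

By Jensen's inequality and (8), the right side is at most $C\xi^{-7/2}\sqrt\epsilon\,|h|_2$. This bounds $\operatorname{Lip}_2(D)$. Since $|e|_2^2=\|\operatorname{avg}e\|^2+|h|_2^2$, Cauchy–Schwarz also gives $\operatorname{Lip}_2(A)\le\sqrt{1+C_\epsilon^2\epsilon}$.

Next, $(\operatorname{avg}_b\|h_{ab}\|^2)^{1/2}\le\sqrt k\operatorname{avg}_b\|h_{ab}\|$ and $|h|_1\le2|e|_1$. So (8) gives $\operatorname{Lip}_1(D)\le C\xi^{-9/2}\sqrt{K'}$. We also have $\operatorname{Lip}_1(D)\le\sqrt m\operatorname{Lip}_2(D)$. Altogether,
$$\operatorname{Lip}_1(D)\le L_1:=C\xi^{-5}\sqrt r,\qquad\operatorname{Lip}_2(D)\le L_2:=C\xi^{-5}\sqrt\epsilon.$$

**Intermediate $p$.** Put $\theta=(L_1/L_2)^{2/p}$. Split $e=e'+e''$, where $e'$ keeps the entries of norm greater than $\theta|e|_p$. Then $|e'|_1\le\theta^{1-p}|e|_p$ and $|e''|_2\le\theta^{1-p/2}|e|_p$. Applying the two displacements in succession gives
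$$\operatorname{Lip}_p(D)\le L_1\theta^{1-p}+L_2\theta^{1-p/2}=2L_1^{2/p-1}L_2^{2-2/p}\le C_\epsilon\,\epsilon^{1-1/p}r^{1/p-1/2}.\qquad∎$$
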